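# A six-person proof that the separable indirect effect fails the mediation null criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Lin showed that, under the population-level causal model that identifies it, the separable indirect effect (SIE) can be nonzero although no individual's outcome is mediated. This article proves their theorem by placing six individuals in two tables with two rows and three columns. The proof uses no identification formula, and every assumption, including positivity, can be read from the tables. No smaller population of equally weighted individuals gives a counterexample. We also give a short proof of their companion theorem on the interventional indirect effect (IIE) with intermediate confounders.

**Keywords:** causal mediation analysis, counterexample, mediation null criterion, separable effects

# 1. INTRODUCTION

An indirect effect is meant to measure how much of the influence of an exposure on an outcome is carried by a mediator. The classical measure is the natural indirect effect (NIE) [1, 2], whose usual identification rests on an untestable cross-world assumption. The interventional indirect effect (IIE) [3] and the separable indirect effect (SIE) [4, 5] avoid that assumption. Miles [6] proposed that any such measure should vanish when mediation occurs in nobody, and showed that the IIE can fail this requirement. The main theorem of Chen and Lin [7, Theorem 2] states that the SIE can fail it too.

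The argument outlined by Chen and Lin first identifies the SIE by the mediation formula. It then uses a cross-world confounder to make that formula nonzero in the absence of mediation. That such confounding is compatible with single-world independence is known from Robins and Richardson [4], and is illustrated in [5, 8]. Miles [6] had exploited it for the IIE. Yu, Ge, and Elwert [9] later explained the failure of the IIE by a covariance identity and an example with two groups. We borrow from [6, 9] the idea of mixing individuals whose mediator ignores the exposure with individuals whose outcome ignores the mediator. For the SIE, however, the counterfactuals must also be specified, and the model verified, under all four settings of the two exposure components.

This article addresses two questions: (a) Can the theorem be verified directly, without an identification step? (b) How small can a counterexample be? Section 2 answers both, using two devices. First, one exposure component is given no effect at all, so the four settings reduce to two. Second, in each setting the mediator is read from the column of a table and the outcome response from its row, so their independence is automatic. Section 3 treats the IIE with intermediate confounders, and Section 4 compares the proof with earlier arguments.

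# 2. THE SEPARABLE INDIRECT EFFECT WITHOUT INTERMEDIATE CONFOUNDERS

## 2.1 Notations and review of the causal model

Let $A\in\{0,1\}$ be the exposure, $M\in\Omega_M$ a discrete mediator, $Y$ the outcome, and $C$ the baseline confounders. The exposure has two components, $A_Y$ and $A_M$, which both equal $A$ unless they are intervened on. Write $M_S(a',a'')$ for the mediator when $A_Y$ is set to $a'$ and $A_M$ to $a''$. Write $Y_S(a',a'',m)$ for the outcome when, in addition, $M$ is set to $m$. Composition and consistency determine the other variables:

$$Y_S(a',a'')=Y_S\big(a',a'',M_S(a',a'')\big),\qquad M(a)=M_S(a,a),\qquad Y(a,m)=Y_S(a,a,m),$$

with $M=M(A)$ and $Y=Y(A,M)$. The measure of interest is

$$\mathrm{SIE}\equiv E\{Y_S(1,1)\}-E\{Y_S(1,0)\}.$$

The causal model is the population version of the finest fully randomized causally interpretable structured tree graph, or population FFRCISTG, shown in Figure 2(b) of [7]. Together with positivity, it requires the following for all $a',a''\in\{0,1\}$ and $m\in\Omega_M$.

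**Assumption I. (Single-world independence)** $A$, $M_S(a',a'')$, and $Y_S(a',a'',m)$ are mutually independent given $C$.

**Assumption II. (Population-level isolation)** Given $C$, the distribution of $M_S(a',a'')$ does not depend on $a'$, and the distribution of $Y_S(a',a'',m)$ does not depend on $a''$.

**Assumption III. (Positivity)** $P(A=a',M=m\mid C)>0$.

Assumption II reads a missing edge as the absence of any effect on the distribution. A counterexample under this reading is also one under the weaker reading that only average effects are absent.

All the conditions that [7] lists for this model follow. Its exchangeability Assumptions 1–3 follow from Assumption I with $a'=a''$, and its Assumption 9 is the first half of Assumption II. Its Assumption 8 holds because

$$E\{Y_S(a',a'')\mid M_S(a',a'')=m,C\}=E\{Y_S(a',a'',m)\mid C\}$$

by Assumption I, and the right side is free of $a''$ by Assumption II.

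## 2.2 Can the SIE be nonzero when mediation occurs in nobody?

The following requirement is the sharper null criterion of Miles [6], under the name used in [7].

**Definition (mediation null criterion).** *The mediation null condition holds if every individual $i$ has at least one of two properties: (a) $M_i(0)=M_i(1)$; (b) for both values of $a$, $Y_i(a,m)$ does not depend on $m$. A measure satisfies the mediation null criterion under a model if it is zero for every distribution in the model that meets this condition.*

> **Theorem 1 (Chen and Lin [7, Theorem 2]).** *Under the population FFRCISTG, the SIE violates the mediation null criterion. Specifically, there is a distribution with binary $A$, $M$, and $Y$ that satisfies Assumptions I–III and the mediation null condition, and has $\mathrm{SIE}=1/6$.*

*Proof.* Draw one of the individuals $1,\dots,6$ uniformly at random. Let $A$ be an independent fair coin, and let $C$ be constant. Under the setting $(a',a'')$, find the individual in the table for $a''$, whatever the value of $a'$. The column gives $M_S(a',a'')$ and the row gives $Y_S(a',a'',m)$.

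| $a''=0$ | mediator $=1$ | mediator $=0$ | mediator $=0$ |
|---|:-:|:-:|:-:|
| outcome $=m$ | **1** | 3 | 4 |
| outcome $=0$ | 2 | 5 | 6 |

| $a''=1$ | mediator $=0$ | mediator $=1$ | mediator $=1$ |
|---|:-:|:-:|:-:|
| outcome $=m$ | 3 | **1** | **2** |
| outcome $=0$ | 4 | 5 | 6 |

*The model holds.* The row and the column of a uniformly chosen cell are independent, and the pair is independent of $A$. This gives Assumption I. Nothing depends on $a'$, and in both tables the outcome is $m$ for half of the individuals and $0$ for the rest. This gives Assumption II. Both mediator values occur in both tables, which gives Assumption III.

*The mediation null condition holds.* Individuals 1, 2, 3, and 4 have the same mediator value in both tables. Individuals 5 and 6 have outcome $0$ in both tables, for every $m$.

*The SIE is nonzero.* We have $Y_S(a',a'')=1$ exactly for the individuals in the top row with mediator $1$, shown in bold. Hence $\mathrm{SIE}=2/6-1/6=1/6$. ∎

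The source of the effect is visible in the tables. Switching $A_M$ from 0 to 1 moves individual 2 to the top row and individual 4 to the bottom row. These two direct effects cancel whenever the mediator is set to a common value, as Assumption II requires. Without such an intervention, individual 2 has mediator $1$ and individual 4 has mediator $0$, so only the gain is realized. The whole SIE therefore comes from individual 2, whose mediator never changes.

The example proves somewhat more than the theorem asks:

- The mediation null condition holds across all four component settings, and not only the two with $a'=a''$.
- The component $A_Y$ affects no individual's mediator. The theorem thus remains true if Assumption 7 of [7], one of its two individual-level isolation assumptions, is added to the model.
- The SIE equals the total effect, while the NIE is zero.

Giving $A_Y$ no effect is only a convenience. Adding $\beta a'$ to every outcome produces a separable direct effect $E\{Y_S(1,0)-Y_S(0,0)\}=\beta$ and preserves the assumptions, the null condition, and the value of the SIE.

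## 2.3 Can the population be smaller?

> **Proposition 1.** *In a population of at most five equally weighted individuals, Assumptions I–III and the mediation null condition imply $\mathrm{SIE}=0$.*

Supplementary Material A contains the proof. The reason is that a counterexample needs two nontrivial independent events, which cannot exist when the population size is prime. With four individuals, such events must have probability $1/2$, so the exposure cannot shift the distribution of the mediator.

# 3. THE INTERVENTIONAL INDIRECT EFFECT WITH INTERMEDIATE CONFOUNDERS

Chen and Lin prove a second negative result, which is independent of the first. Let $L$ be a mediator–outcome confounder affected by the exposure, and take $C$ constant. The FFRCISTG in Figure 4(b) of [7] requires $A$, $L(a)$, $M(a,l)$, and $Y(a,l,m)$ to be mutually independent for each $(a,l,m)$.

Put $M(a)=M(a,L(a))$ and $Y(a,m)=Y(a,L(a),m)$. If $G(a)$ is an independent draw from the distribution of $M(a)$, then

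$$\mathrm{IIE}\equiv E\{Y(1,G(1))\}-E\{Y(1,G(0))\}.$$

The following condition, from [6], is Assumption 5 of [7].

**Assumption IV. (No conditional mean interaction)** For all $m',m''\in\Omega_M$,

$$E\{Y(1,m')-Y(1,m'')-Y(0,m')+Y(0,m'')\mid M(0),C\}=0.$$

> **Theorem 2 (Chen and Lin [7, Theorem 3]).** *With an intermediate confounder, the IIE violates the mediation null criterion under the FFRCISTG, positivity, and Assumption IV.*

Supplementary Material B contains the proof. It makes $Y(a,m)$ free of $a$ for every individual, so Assumption IV needs no calculation.

# 4. DISCUSSION

The proof of Theorem 1 uses a single probabilistic fact: the row and column of a uniformly chosen cell are independent. Compared with the route described in [7], it needs no identification of the SIE and no evaluation of the mediation formula. The settings with $a'\neq a''$ also need no construction or check of their own, since they repeat those with $a'=a''$. This comparison is with the argument outlined in the main text of [7]; we have not seen its supplementary material.

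The shortest related example that we know is the two-group example of Yu, Ge, and Elwert [9, Section 4.1]. It was designed for the IIE and does not prove Theorem 1. Its mediator is binary. Half of its population has $M(1)-M(0)=1$ and $Y(1,1)-Y(1,0)=0$, and the other half has $M(1)=M(0)$ and $Y(1,1)-Y(1,0)=1$. Everyone with $M(1)=0$ then has $Y(1,1)-Y(1,0)=1$, whereas the population mean of this difference is $1/2$. Hence Assumption I or Assumption III fails. The two tables retain both assumptions and also supply the component counterfactuals.

Finally, the tables illustrate the tension between interpretability and falsifiability stressed in [7]. Suppose that each individual kept the cell assigned in the first table, so that only the column headings changed with $a''$. The SIE would then be a truly mediated effect. Yet under every setting, the joint distribution of $A$, the mediator, and the outcome response would be the same as in Theorem 1. No experiment that observes each sampled individual under one setting, and records only these variables, can distinguish the two populations.

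# REFERENCES

1. Robins JM, Greenland S. Identifiability and exchangeability for direct and indirect effects. Epidemiology. 1992;3(2):143-55.
2. Pearl J. Direct and indirect effects. In: Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence. Morgan Kaufmann; 2001. p. 411-20.
3. VanderWeele TJ, Vansteelandt S, Robins JM. Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. Epidemiology. 2014;25(2):300-6.
4. Robins JM, Richardson TS. Alternative graphical causal models and the identification of direct effects. In: Shrout PE, Keyes KM, Ornstein K, editors. Causality and Psychopathology. Oxford University Press; 2010. p. 103-58.
5. Robins JM, Richardson TS, Shpitser I. An interventionist approach to mediation analysis. In: Probabilistic and Causal Inference: The Works of Judea Pearl. Association for Computing Machinery; 2022. p. 713-64.
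6. Miles CH. On the causal interpretation of randomised interventional indirect effects. Journal of the Royal Statistical Society Series B. 2023;85(4):1154-72.
7. Chen YL, Lin SH. On relation between separable indirect effect, natural indirect effect, and interventional indirect effect. arXiv:2507.03879; 2025.
8. Andrews RM, Didelez V. Insights into the cross-world independence assumption of causal mediation analysis. Epidemiology. 2021;32(2):209-19.
9. Yu A, Ge L, Elwert F. When do natural mediation effects differ from their randomized interventional analogues: test and theory. arXiv:2407.02671, version of July 2, 2024.

# SUPPLEMENTARY MATERIAL

Neither proof below is needed for Theorem 1.

## A. Proof of Proposition 1

Suppose that $n\le5$ equally weighted individuals satisfy the hypotheses and have $\mathrm{SIE}\ne0$. By passing to a stratum of $C$ with a nonzero conditional SIE, we may take $C$ constant. Assumptions I and II give

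$$\mathrm{SIE}=\sum_m E\{Y(1,m)\}\,\big[P\{M(1)=m\}-P\{M(0)=m\}\big].$$

Hence $M(0)$ and $M(1)$ have different distributions, and $E\{Y(1,m)\}$ varies with $m$. In particular, $\Omega_M$ has at least two elements, and some individual $j$ has $M_j(0)\ne M_j(1)$.

By the null condition, $Y_j(1,m)$ equals the same number $y$ for all $m$. Choose $m^*$ with $E\{Y(1,m^*)\}\ne y$. Then $0<P\{Y(1,m^*)=y\}<1$.

Fix any $a''$ and $m$, and consider the sets of individuals

$$B=\{Y_S(1,a'',m^*)=y\},\qquad D=\{M_S(1,a'')=m\}.$$

By Assumptions II and III, both are nonempty proper subsets of the population, so $n\geq2$. By Assumption I, $|B|\,|D|=n\,|B\cap D|$. This is impossible for prime $n$, so $n=4$, which forces $|B|=|D|=2$.

Thus every mediator value has probability $1/2$ under both values of $a''$. By Assumption II, $M(0)$ and $M(1)$ then have the same distribution, a contradiction. ∎

## B. Proof of Theorem 2

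The construction uses an $A$–$L$ interaction in the mediator and an $L$–$M$ interaction in the outcome. This is the mechanism identified for linear models in [9, Proposition 4].

Let $A\sim\mathrm{Bernoulli}(1/2)$, $R\sim\mathrm{Bernoulli}(2/3)$, and $K\sim\mathrm{Uniform}\{0,1,2\}$ be independent. With $\oplus$ denoting addition modulo 2, define

$$L(a)=R\oplus a,\qquad M(a,l)=\mathbf 1\{K\le al\},\qquad Y(a,l,m)=(l\oplus a)\,m.$$

For fixed $(a,l,m)$, these are respectively a function of $R$, a function of $K$, and a constant, so the FFRCISTG holds. Each value of $L$ given $A$, and each value of $M$ given $(A,L)$, has probability at least $1/3$, so positivity holds. Substitution gives

$$M(0)=\mathbf 1\{K=0\},\qquad M(1)=\mathbf 1\{K\le 1-R\},\qquad Y(a,m)=Rm.$$

Since $Y(a,m)$ is free of $a$, Assumption IV holds. If $R=1$, then $M(0)=M(1)$. If $R=0$, then $Y(a,m)=0$ for all $a$ and $m$. The mediation null condition therefore holds, but

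$$\mathrm{IIE}=E(R)\,E\{M(1)-M(0)\}=\tfrac23\,P(R=0,K=1)=\tfrac{2}{27}\neq0.\qquad ∎$$
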